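\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,geometry}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}

\title{Outsourcing Computation to a Cartel:\\ the Decoy Refereed Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak verifier delegates a $T$-step computation to two risk-neutral provers who bear the cost of computing. We let the provers sign a binding side contract in advance, with a trusted mediator, free communication, and transfers and fines of any size. We assume that the contract receives no outside money and cannot observe or control the verifier's private messages, payments or result. We design a mechanism, the Decoy Refereed Mechanism (DRM), that obtains the correct answer with probability $1-\epsilon$ in every equilibrium, of every such contract, that the provers would accept. It uses no cryptography and its verifier runs in polylogarithmic time. Its expected cost is a constant times the honest effort, while each prover stakes $O(T/\epsilon)$ times that effort, or $O(D/\epsilon)$ times for a uniform circuit of depth $D$.

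We also show that large stakes are necessary against computationally unbounded contracts. A polynomial-time verifier whose stakes are $\beta$ times the effort can only outsource languages with uniform exponential-size circuits of depth $\beta^6\poly(n)$. Polynomial stake ratios thus give exactly $\PSPACE$, and exponential ones give exactly $\EXP$. If the contract can see the payments, the same holds provided that side payments lose a fixed positive fraction in transit. If it sees them and transfers are lossless, no stake reaches beyond $\PSPACE$.
\end{abstract}

\section{Introduction}
A client who cannot check a computation can hire two providers and reward either one for exposing the other. Kong, Peikert, Schoenebeck and Tao~\cite{KPST} developed this idea for a very weak client. Their Minimal Refereed Mechanism (MRM) compares two answers and, if they differ, awards a bounty through a short arbitration. They allow the provers to talk, but explicitly exclude binding commitments between them, such as an agreement to redistribute the payoffs.

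The exclusion is essential. Suppose the provers agree to submit the same worthless report, and that each will pay a large fine if the other says that an arbitration took place. Then nobody computes, nobody claims the bounty, and no fine is ever paid. Raising the bounty does not help, because the fine is chosen afterwards. Smart contracts make agreements of this kind easy to enforce~\cite{Dong,Kelkar}.

It is tempting to conclude that a binding contract turns two provers into one. Without cryptography that would be a severe limit: a polynomial-time verifier reaches $\EXP$ with two competing provers~\cite{FK}, but only $\PSPACE$ with a single prover. We show that the conclusion is false as long as each prover keeps a private channel to the verifier and is paid privately. We also determine, up to a polynomial, how much money must be at stake. Throughout, provers are risk neutral, the contract has no outside funding, and the verifier keeps its result to itself.

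\begin{enumerate}
\item \emph{One mechanism withstands every contract} (Theorem~\ref{thm:main}). The \emph{Decoy Refereed Mechanism} has error at most $\epsilon$ in every equilibrium that gives the provers, in total, what they could secure by working honestly and signing nothing. For a time-$T$, space-$S$ computation, the verifier runs in polylogarithmic time, and an honest prover spends $O(T)$ steps and $O(S)$ field operations. If $c$ is a suitable constant multiple of this effort, the verifier pays $4c$ in expectation, and each prover stakes $O(Tc/\epsilon)$. The stake does not depend on the size of the cartel's fines.
\item \emph{The stake must grow with the depth of the computation} (Theorem~\ref{thm:lower}). Consider polynomial-time verifiers and computationally unbounded contracts. Stakes $O(Dc)$ suffice for constant error on circuits of depth $D$, and stakes $\beta c$ suffice only for depth $\beta^6\poly(n)$.
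\item \emph{Visible payments create a threshold} (Theorems~\ref{thm:main} and~\ref{thm:pool}). If the contract sees the payments but loses a fraction $\theta>0$ of what it transfers, the mechanism still works with stakes larger by a factor $1/\theta$. At $\theta=0$, only $\PSPACE$ can be outsourced, whatever the stakes.
\end{enumerate}

The mechanism rests on two ideas. First, betrayal is \emph{anonymous}. A prover can answer the verifier honestly while showing the cartel a simulated conversation. The cartel then sees exactly the same distribution whichever prover has betrayed it, so moving money between the two cannot deter both. It has to destroy money. Second, the verifier raises \emph{false alarms}. Half of its audits are decoys, and whatever the cartel sees after a betrayal is at least one eighth as likely without one. A fine large enough to deter betrayal is therefore paid so often that it costs more than the computation.

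The lower bound shows that a cartel can exploit any shortage of false alarms. It cheaply fines every deviation that makes some report much more likely than usual. The other deviations are tame enough that a short parallel learning process finds a plan that resists them all.

These are results about what is possible in principle. Even honest provers face a large fair bet in our mechanism. Unlike MRM, it audits on the equilibrium path and permits a small error.

\subsection{Related Work}
\paragraph{Outsourced computation literature}
Belenkiy et al.~\cite{Belenkiy} use fines and bounties with a verifier that can redo the task. Canetti, Riva and Rothblum~\cite{CRR} have an efficient referee but need one honest prover. MRM~\cite{KPST} combines the two approaches in the random oracle model, and we follow it in charging provers for their effort. TrueBit~\cite{TrueBit} injects forced errors to keep its checkers attentive. Our false alarms have a different purpose, which is to make punishment inside a cartel expensive.

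The closest work on binding agreements is by Dong et al.~\cite{Dong}. They describe a colluder's contract that defeats the usual bounty, and answer it with a contract for secret betrayal. Their analysis concerns these particular contracts, and a trusted party settles disputes by recomputing the task. We quantify over all contracts in our model and need no party that can recompute. Kelkar et al.~\cite{Kelkar} study whistleblowing in threshold cryptography and prove that unconditional security is impossible against colluders who can penalize defectors. There a whistleblower reveals the misconduct publicly, whereas here the cartel cannot be sure that anyone has defected.

\paragraph{Interactive proof literature}
Refereed games~\cite{FK} assume an honest prover. Rational proofs~\cite{AM} have been extended to cooperative and non-cooperative provers~\cite{CMS1,CMS2}, but those provers cannot communicate during the protocol. Succinct arguments~\cite{Kilian} resist any efficient coalition under cryptographic assumptions, and our lower bounds do not apply to them.

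The algebra in our audit is standard. We compare encoded configurations at secret points, as Feige and Kilian~\cite{FK} do. We reduce one layer to the previous one by sum-check~\cite{LFKN,GKR}, with the final point drawn in advance as in streaming proofs~\cite{CTY}. A prover does not know whether the other holds the previous layer or the next one, a device familiar from the electronic mail game~\cite{Rubinstein}. Our lower bound uses two nested multiplicative-weights loops, as do Gutoski and Wu~\cite{GW} for games in which the referee finishes with one prover before turning to the other. We allow arbitrary interleaving, and the cartel's fines take the place of that restriction. The learning rule is due to Even-Dar, Kakade and Mansour~\cite{EKM}.

\paragraph{Collusion literature}
Mediated side contracts without outside funding are a standard model of collusion~\cite{LM,CK}, and so are lossy transfers~\cite{Tirole}. Both of our ideas have economic precedents. Balanced transfers are a poor deterrent when deviations cannot be attributed~\cite{Holmstrom,RO}, and noisy monitoring forces a cartel to punish in equilibrium~\cite{GP}. Chassang and Padr\'o i Miquel~\cite{CP} garble reports to protect whistleblowers, and Ortner and Chassang~\cite{OC} obstruct bribery with random private wages. The additional difficulty here is that the principal cannot check the work, and must produce convincing false alarms without knowing where a computation has gone wrong.

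\section{Preliminaries}
A verifier has a task $x$ of length $n$ and wants its answer $f(x)$, which is a single word. It hires two provers, Alice and Bob. We first describe how computations are encoded and then outline our goals.

\subsection{Chains of Tables}
Let $\F$ be a finite field and let $\eq(z,u)=\prod_{i=1}^m(z_iu_i+(1-z_i)(1-u_i))$. The multilinear extension of a table $C:\{0,1\}^m\to\F$ is $\widehat C(z)=\sum_u\eq(z,u)C(u)$.

We use the sum-check protocol~\cite{LFKN}. For a $k$-variate polynomial $g$ of degree at most $d$ in each variable, it reduces a claim about $\sum_{u\in\{0,1\}^k}g(u)$ to a claim about $g(r)$, where $r\in\F^k$ consists of the verifier's uniform coins. An honest prover turns a true claim into a true claim. A false claim leads to rejection or to a false claim, except with probability $kd/|\F|$.

\begin{definition}[chain]
A \emph{chain} of length $D$ and error $\eta$ for a task $x$ consists of tables $C_0,\dots,C_D:\{0,1\}^m\to\F$ with $C_0=0$ and $C_D(0^m)=f(x)$, together with a \emph{step check}. This is a public-coin protocol with a fixed message schedule and uniform coins $\rho$. Given $t\geq1$ and a claim $\widehat C_t(z)=\alpha$, it either rejects or outputs a claim $\widehat C_{t-1}(z')=\alpha'$, such that:
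\begin{itemize}
\item the point $z'=z'(\rho)$ depends only on the coins and is uniform in $\F^m$;
\item if the given claim is true and the prover is honest, a true claim is output;
\item if the given claim is false, a true claim is output with probability at most $\eta$, for every prover.
\end{itemize}
\end{definition}

Our first source of chains is a random access machine with read-only input and $S$ words of $O(\log(nTS))$ bits, including its registers. Memory starts at zero, and the answer is in cell $0$ after $T$ steps. A step reads $O(1)$ cells, including any that it overwrites.

\begin{lemma}\label{lem:ram}
For every $\eta>0$, such a computation has a chain of length $T$ and error $\eta$. The step check takes verifier time $\polylog(nTS/\eta)$. An honest prover evaluates $\widehat C_t(z)$ and carries out the check in $O(T)$ steps and $O(S)$ field operations.
\end{lemma}
\begin{proof}
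Embed the words in $\F$ and let $C_t$ be the memory after $t$ steps, with $m=\lceil\log S\rceil$. The prover sends the contents $\gamma_1,\dots,\gamma_k$ of the $k=O(1)$ memory cells read in step $t$. The verifier simulates the step with these values, reading the input itself and rejecting an illegal step. This yields the addresses $p_1,\dots,p_k$ and the sum $\Delta$ of $(\text{new value}-\text{old value})\cdot\eq(z,p)$ over the cells $p$ written.

If all the $\gamma_i$ are right, then $\widehat C_t(z)=\widehat C_{t-1}(z)+\Delta$. So a false claim makes at least one of the equations $\widehat C_{t-1}(z)=\alpha-\Delta$ and $C_{t-1}(p_i)=\gamma_i$ false. The verifier combines them with random coefficients $r_0,\dots,r_k$ into
\[
\sum_u\widehat C_{t-1}(u)K(u)=r_0(\alpha-\Delta)+\sum_{i=1}^kr_i\gamma_i,
\qquad K=r_0\,\eq(z,\cdot)+\sum_{i=1}^kr_i\,\eq(p_i,\cdot).
\]
Sum-check leaves a claim $\widehat C_{t-1}(z')K(z')=\xi$ at a uniform point $z'$. The prover sends $\alpha'$, and the verifier tests that $\alpha'K(z')=\xi$. The error is at most $(2m+1)/|\F|$, and we choose $\F$ to make this at most $\eta$. Sum-check for a product of two multilinear tables costs the prover $O(2^m)$ field operations, since both tables halve in each round~\cite{Thaler}.
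\end{proof}

Our second source is uniform circuits of exponential width, with the input wired in. A language has \emph{depth} $D(n)$ if it is decided as follows, for some $m=\poly(n)$. Given $x$, a layer $t\leq D$ and a gate $u\in\{0,1\}^m$, a polynomial-time algorithm either declares $u$ absent or names two gates $u',u''$ of layer $t-1$. In the first case $C_t(u)=0$, and in the second $C_t(u)=1-C_{t-1}(u')C_{t-1}(u'')$. Here $C_0=0$ and $C_D(0^m)$ is the answer. Bounds such as $D(n)$ are always assumed computable in time $\poly(n)$. Depth $D$ implies space $D\cdot\poly(n)$. Polynomial depth gives exactly $\PSPACE$, and depth $2^{\poly(n)}$ gives exactly $\EXP$ (see~\cite{Borodin}).

\begin{lemma}\label{lem:circuit}
For every $\eta>0$, a language of depth $D$ has chains of length $D$ and error $\eta$ whose step check takes verifier time $\poly(n,\log(1/\eta))$.
\end{lemma}
\begin{proof}
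For given $x$ and $t$, the Cook--Levin construction gives a polynomial-size 3CNF $\psi(u,u',u'',\xi)$ with exactly one satisfying $\xi$ if gate $u$ has inputs $(u',u'')$, and none otherwise. Its size can be made independent of $t$. Let $\Psi$ be the product of its arithmetized clauses. Then
\[
\widehat C_t(z)=\sum_{u,u',u'',\xi}\eq(z,u)\,\Psi(u,u',u'',\xi)\,\bigl(1-\widehat C_{t-1}(u')\widehat C_{t-1}(u'')\bigr).
\]
After sum-check, the verifier needs $\widehat C_{t-1}$ at two independent uniform points $r',r''$. The prover sends a polynomial $g$ of degree at most $m$, supposedly $g(\zeta)=\widehat C_{t-1}((1-\zeta)r'+\zeta r'')$. The verifier tests the remaining claim using $g(0)$ and $g(1)$. It then draws $\zeta\in\F$ and outputs $z'=(1-\zeta)r'+\zeta r''$ and $\alpha'=g(\zeta)$. The point $z'$ is uniform. A wrong $g$ is right at $\zeta$ with probability at most $m/|\F|$, so the total error is $\poly(n)/|\F|$.
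\end{proof}

Adding idle steps or initial empty layers, we assume that $D$ is a power of two.

\subsection{The Design Goals in Outline}
The verifier announces its mechanism first. The provers may then sign a contract, even before they know the task. The contract can question them, advise them and move their money, but it learns what the verifier said only from their reports. Each prover still maximizes his or her own utility, which is money minus effort.

We cannot hope for correct answers under a contract that makes both provers worse off than honest work, and we need not, since they would refuse it. We want the answer to be correct under every other contract. The verifier should need only an upper bound on the cost of honest work, and no knowledge of the provers' shortcuts. Section~\ref{sec:goals} makes this precise.

\section{Decoy Refereed Mechanism}\label{sec:drm}
The verifier asks one prover about a random table and the other about the preceding table. A prover's questions are determined by a \emph{ticket} $(t,z,\rho)$, consisting of an index, a point and the coins for a step check.

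A \emph{linked pair} of tickets is drawn as follows. Choose $j\in\{1,\dots,D\}$ uniformly, and let a fair coin make one prover \emph{upper} and the other \emph{lower}. The upper ticket is $(j,z,\rho)$, where $\rho$ is uniform, $z$ is uniform if $j<D$, and $z=0^m$ if $j=D$. The lower ticket is $(j-1,z'(\rho),\rho')$ with fresh uniform coins $\rho'$.

\paragraph{Decoy Refereed Mechanism (effort bound $c$, stake $Q$):}
\begin{description}
\item[Step 1 (Answer Stage)] The provers receive the task and privately send answers $a^A$ and $a^B$. The verifier's result is $a^A$.
\item[Step 2 (Ticket Stage)] With probability $1/2$ the audit is \emph{real}, and the verifier draws one linked pair. Otherwise it is a \emph{decoy}: the verifier draws two independent linked pairs, and takes Alice's ticket from the first and Bob's from the second.
\item[Step 3 (Audit Stage)] A prover with ticket $(t,z,\rho)$ is told $(t,z)$ and claims a value $\alpha$ for $\widehat C_t(z)$. If $t=D$, the verifier uses that prover's answer from Step~1 as $\alpha$. The step check is then run on the claim, with $\rho$ revealed round by round. A prover with $t=0$ follows the same schedule, but his messages are ignored and his claim is taken to be $0$. The verifier announces neither the roles, nor the kind of audit, nor the outcomes of the checks.
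\item[Step 4 (Payment Stage)] In a real audit, the upper prover \emph{passes} if his step check does not reject and its output $\alpha'$ equals the lower prover's claim. If he does not pass, he is the loser. If he passes, a fair coin picks the loser. The loser is paid $2c-Q$ and the other prover $2c+Q$. In a decoy, two independent fair coins give each prover $2c-Q$ or $2c+Q$.
\end{description}
Missing or malformed messages are read as zeros. The \emph{honest strategy} $\tau$ answers correctly throughout and speaks only to the verifier.

\paragraph{Complexity analysis of DRM:}
The verifier draws the tickets and runs two step checks. An honest prover computes the answer, evaluates one extension and takes part in one step check. Lemmas~\ref{lem:ram} and~\ref{lem:circuit} give the verifier's time, and Lemma~\ref{lem:ram} gives the prover's cost for machines. Whatever the provers do, the expected total payment is exactly $4c$. A deposit of $Q$ covers any negative payment.

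\section{The Design Goals Made Precise}\label{sec:goals}
The following definitions apply to any \emph{mechanism}, by which we mean a verifier together with a designated honest strategy $\tau$ for each prover. The verifier exchanges private messages with the provers in synchronous rounds, makes payments $\pi^A,\pi^B$, and keeps its result to itself. Payments are \emph{private} if each is seen only by its recipient. They are \emph{visible} if both provers and the contract see both. They are private unless we say otherwise.

\begin{definition}[contract]
A \emph{contract} is an arbitrary randomized mediator. It knows the task and exchanges private messages with the provers before, between and after the steps of the mechanism. At the end it enforces transfers $\kappa^A,\kappa^B$ to the provers, with $\kappa^A+\kappa^B\leq0$. The transfers are bounded, but the bound may depend on the contract. The contract has \emph{friction} $\theta\in(0,1]$ if always
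\[
\kappa^A+\kappa^B\leq-\theta\,(|\kappa^A|+|\kappa^B|).
\]
\end{definition}
Having no contract, talking freely and sharing randomness are all special cases.

\begin{definition}[environment and utility]
An \emph{environment} specifies a distribution over states. A state determines the task and any private information held by the provers and the contract, and is independent of the verifier's coins. The environment also specifies a set of available strategies for each prover, closed under mixing. Each strategy has an \emph{effort}, which is a nonnegative function of the state and the strategy's view, including its coins. The \emph{utility} of prover $i$ is $\E[\pi^i+\kappa^i-e^i]$, where $e^i$ is the effort spent.
\end{definition}
An environment may contain faster algorithms than the verifier knows, and cheap heuristics whose failures the provers cannot recognize. We require only that honest work and one particular deviation be affordable.

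\begin{definition}[mirror]
The \emph{mirror} of a strategy $s$ plays $\tau$ with the real verifier. It also simulates a second run of the mechanism on the same task, with fresh coins, in which a copy of $s$ takes the prover's own place and $\tau$ takes the partner's place. All communication with the contract is left to this copy of $s$. If payments are visible, the copy is shown the real payments in place of the simulated ones.

An environment is \emph{$c$-bounded} if $\tau$ is available with effort at most $c$, and the mirror of every available $s$ is available with effort at most $c$ more than that of the copy of $s$ inside it.
\end{definition}
When effort is running time and subroutine calls are free, $c$ need only cover two runs of $\tau$ and one run of the verifier.

\begin{definition}[cartel-proof mechanism]
Fix an environment and a contract. A strategy profile is \emph{stable} if neither prover can gain more than $2c$ by deviating. A prover's \emph{guarantee} is the utility of playing $\tau$ with no contract against the worst possible partner. The profile is \emph{viable} if the sum of the utilities is at least the sum of the guarantees.

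A mechanism is \emph{cartel-proof with error $\epsilon$} if, in every $c$-bounded environment and under every contract, every stable and viable profile gives a wrong result with probability at most $\epsilon$. Its \emph{stake ratio} is the largest possible value of $|\pi^i|/c$.
\end{definition}
Every Nash equilibrium is stable. If a profile is not viable, then some prover does strictly better by refusing to sign. When there is no contract, every Nash equilibrium is viable, because $\tau$ is available.

\section{Cartel-Proofness of DRM}
\begin{theorem}\label{thm:main}
Let $\epsilon>0$, and suppose that the tasks have chains of length $D$ and error $\eta\leq c/Q$.
\begin{enumerate}
\item[(a)] With private payments and $Q\geq100Dc/\epsilon$, DRM is cartel-proof with error $\epsilon$.
\item[(b)] With visible payments and $Q\geq100Dc/(\theta\epsilon)$, DRM is cartel-proof with error $\epsilon$ against contracts of friction $\theta$.
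\end{enumerate}
In both cases, in a $c$-bounded environment with no contract, $(\tau,\tau)$ is stable and viable, and $\tau$ has utility at least $3c/4$ against every partner.
\end{theorem}

The proof uses three lemmas. The first says that honesty earns money from a partner whose answer is wrong.

\begin{lemma}\label{lem:honest}
Suppose one prover plays $\tau$ with the verifier and discloses nothing about that conversation. If the other prover's answer is wrong with probability $p$, then the honest prover's expected payment is at least
\[
2c+\frac{Qp}{4D}-\frac c4.
\]
\end{lemma}
\begin{proof}
Say that Alice is honest. For $1\leq t\leq D$, let $\phi_t$ be the probability that Bob's claim is false, given that his index is $t$, and let $\phi_0=0$. For $1\leq t<D$, Bob makes his claim having heard only $t$ and a uniform point. Hence his claim is false with probability $\phi_t$ in a real audit, whether he is upper or lower. Also $\phi_D=p$, since the claim at index $D$ is his answer, which precedes the ticket.

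A real audit with a given $j$ and a given upper prover has probability $1/(4D)$. If Bob is upper, the lower claim is true, so he fails with probability at least $\phi_j-\eta$. If Alice is upper, she fails only if the lower claim is false, which has probability $\phi_{j-1}$. In all remaining cases the bet is fair. Her expected payment therefore exceeds $2c$ by at least
\[
\frac Q{4D}\sum_{j=1}^D(\phi_j-\eta-\phi_{j-1})=\frac{Qp}{4D}-\frac{\eta Q}4.\qedhere
\]
\end{proof}

Now fix an environment, a contract and a profile $(s^A,s^B)$. The \emph{record} of a run consists of the state and the views of $s^A$, $s^B$ and the contract, including their coins. It determines $e^A,e^B,\kappa^A$ and $\kappa^B$. Let $P$ be its distribution. Let $P^A$ be its distribution when Alice switches to the mirror of $s^A$, where the record now refers to the copy of $s^A$ inside the mirror. Define $P^B$ in the same way.

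\begin{lemma}\label{lem:alarm}
With either private or visible payments, $P^A(E)\leq8P(E)$ and $P^B(E)\leq8P(E)$ for every set $E$ of records.
\end{lemma}
\begin{proof}
Everything that the verifier says between the task and the payments is read off the tickets, which are drawn independently of the state and the provers' messages. Under $P^A$, the tickets of $s^A$ and $s^B$ come from independent runs. Their joint distribution is thus the same as in a decoy. It follows that the record up to the payments has the same distribution under $P^A$ as under $P$ conditioned on a decoy.

Given that part of the record, each of the four pairs of payments has probability $1/4$ in a decoy, and at most $1$ under $P^A$. The rest of the record is generated by the same strategies and contract in both cases. Hence $P^A(E)\leq4P(E\mid\text{decoy})\leq8P(E)$. The argument for $P^B$ is the same.
\end{proof}

\begin{lemma}\label{lem:anon}
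With private payments, $P^A=P^B$.
\end{lemma}
\begin{proof}
Take two independent copies of the verifier. The first interacts with $(s^A,\tau)$ and the second with $(\tau,s^B)$, while $s^A$ and $s^B$ communicate with the contract. Alice's deviation is this experiment with the second copy being the real one. Bob's deviation is this experiment with the first copy being the real one. Nothing in the record depends on which copy is real.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:honest}, each guarantee is at least $2c-c/4-c=3c/4$. Since the expected total payment is $4c$, no strategy is paid more than $2c+c/4$ against $\tau$. Under $(\tau,\tau)$ each prover has utility at least $c$. So that profile is stable, and it is viable by the definition of the guarantees.

Let $(s^A,s^B)$ be stable and viable under some contract, and let $p^A,p^B$ be the probabilities that the two answers are wrong. Put
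\[
\Lambda=\E_P[e^A+e^B-\kappa^A-\kappa^B].
\]
This is the cartel's expenditure on effort and destroyed money, and the quantity inside the expectation is never negative. The total utility is $4c-\Lambda$, so viability gives $\Lambda\leq5c/2$.

If Alice switches to her mirror, the distribution of Bob's answer is unchanged, because he answers before any question is asked. By Lemma~\ref{lem:honest}, her utility is then at least
\[
\frac{3c}4+\frac{Qp^B}{4D}-\E_{P^A}[e^A-\kappa^A].
\]
Add the corresponding bound for Bob. By stability, the sum is at most $(4c-\Lambda)+4c$. Thus
\begin{equation}\label{eq:sum}
\frac{Q(p^A+p^B)}{4D}\leq\frac{13c}2+\Lambda'-\Lambda,
\qquad\text{where }\Lambda'=\E_{P^A}[e^A-\kappa^A]+\E_{P^B}[e^B-\kappa^B].
\end{equation}

In case (a), Lemmas~\ref{lem:anon} and~\ref{lem:alarm} give
\[
\Lambda'=\E_{P^A}[e^A+e^B-\kappa^A-\kappa^B]\leq8\Lambda.
\]
In case (b), Lemma~\ref{lem:alarm} and friction give
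\[
\Lambda'\leq\sum_{i\in\{A,B\}}\E_{P^i}\bigl[e^i+|\kappa^i|\bigr]
\leq8\sum_{i\in\{A,B\}}\E_P\bigl[e^i+|\kappa^i|\bigr]\leq\frac{8\Lambda}\theta.
\]
Write $\theta=1$ in case (a). In both cases the right side of (\ref{eq:sum}) is at most $13c/2+(8/\theta-1)\cdot5c/2\leq24c/\theta$. Therefore $p^A+p^B\leq96Dc/(\theta Q)\leq\epsilon$.
\end{proof}

Money can be traded for verifier time. Running $k$ step checks in succession gives a chain of length $D/k$ and error $k\eta$, and so divides the required stake by $k$.

\section{Necessity of Large Stakes}
Binary search finds a prover's first mistake with constant probability, whereas DRM may find it only with probability about $1/D$. However, binary search leads the cheater to the place where he cheated, and so alerts the cartel. We now prove that no mechanism escapes this difficulty.

In this section $c=1$ is the unit of money, and answers are bits.

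\begin{theorem}\label{thm:lower}
Suppose a language has a mechanism that is cartel-proof with error $1/3$, with a polynomial-time verifier and stake ratio at most an integer $\beta(n)\geq1$. Then the language has depth $\beta^6\poly(n)$. This holds even if the mechanism need only withstand exact Nash equilibria of contracts that impose fines and make no other transfers.
\end{theorem}

We shall compute a successful cartel in small depth. Fix the input and let $v=\poly(n)$ bound the verifier's time. After padding, there are $R\leq v$ rounds. In round $j$ the verifier sends questions $q_j=(q_j^A,q_j^B)$ and receives replies $a_j=(a_j^A,a_j^B)$, each message having $v$ bits. A last pair of messages $q_{R+1}$ states the payments in binary.

A \emph{history} is any sequence $h=(q_1,a_1,\dots,q_j)$, and it is \emph{complete} if $j=R+1$. Let $\nu(h)$ be the probability that the verifier asks the questions in $h$ when given the replies in $h$. A \emph{plan} $\sigma$ assigns a distribution $\sigma(\cdot\mid h)$ over reply pairs to every incomplete history. Write $\sigma[h]$ for the product of its probabilities along $h$.

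Our contract consists of a plan $\sigma$ and two nonnegative fine schedules $b^A,b^B$. In each round it asks both provers to report their questions. It draws a reply pair from $\sigma$, given the reported history, and privately recommends to each prover his or her part. If the complete reported history is $y$, it fines prover $i$ the amount $b^i(y)$. A prover is \emph{obedient} if he reports truthfully and follows the recommendations. Under obedience, let $U_i(\sigma)$ be the expected payment to $i$, and let $W(\sigma)=U_A(\sigma)+U_B(\sigma)$.

A \emph{deviation} $d$ is any strategy of one prover $i$, the other being obedient. Let $\nu_d(h)$ be the probability that the contract hears the questions in $h$ when its recommendations are those in $h$. This does not depend on $\sigma$, and $h$ is reported with probability $\nu_d(h)\sigma[h]$. For complete $y$, let $g_d(y)$ be $\nu_d(y)$ times the deviator's expected true payment given $y$. This too does not depend on $\sigma$. The deviator's expected payment is $U_i(\sigma,d)=\sum_y\sigma[y]g_d(y)$.

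\begin{definition}[exposure and covert gain]
Let $\delta=1/4$ and $L=8\beta$. A history is \emph{exposed} by $d$ if it has a prefix $h$, possibly itself, with $\nu_d(h)>L\nu(h)$. Let $X_d$ be the set of complete exposed histories. The \emph{truncated payment} equals the deviator's payment if the reported history lies outside $X_d$, and $-\beta$ otherwise. The \emph{covert gain} is
\[
J_i(\sigma,d)=\E_{\sigma,d}[\text{truncated payment}]-U_i(\sigma).
\]
\end{definition}
Since payments lie in $[-\beta,\beta]$,
\begin{equation}\label{eq:sandwich}
U_i(\sigma,d)-2\beta\Pr\nolimits_{\sigma,d}[X_d]\ \leq\ U_i(\sigma)+J_i(\sigma,d)\ \leq\ U_i(\sigma,d).
\end{equation}
Exposed histories are rare under obedience. Summing over the minimal exposed histories $h$, none of which extends another, we have for every $\sigma$
\begin{equation}\label{eq:rare}
\Pr\nolimits_\sigma[X_d]=\sum_h\nu(h)\sigma[h]\leq\frac1L\sum_h\nu_d(h)\sigma[h]\leq\frac1L.
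\end{equation}

We need three lemmas. The first is the learning guarantee of~\cite{EKM} in the form that we use. A \emph{decision process} is a finite tree of decision nodes and chance moves with fixed probabilities. It has at most $H$ decisions on each path and at most $N$ actions at each decision. A \emph{reward} $r$ assigns a number to each pair of a decision node and an action. Let $V_r(\sigma)$ be the expected total reward of a policy $\sigma$. Let $V_r^\sigma(h,a)$ be the expected reward collected by taking $a$ at $h$ and then following $\sigma$. Call $r$ \emph{$G$-bounded} if $|V_r^\sigma(h,a)|\leq G$ for all $\sigma,h,a$.

\begin{lemma}\label{lem:learn}
Let $K\geq8H^2G^2\ln N/\delta^2$ and $\lambda=\delta/(2HG^2)$. Let $r_1,\dots,r_K$ be $G$-bounded, where $r_k$ may depend on $\sigma_1,\dots,\sigma_k$. Suppose each $\sigma_k(\cdot\mid h)$ is within $\ell_1$ distance $\delta/(2HG)$ of the distribution proportional to $\exp\bigl(\lambda\sum_{l<k}V_{r_l}^{\sigma_l}(h,\cdot)\bigr)$. Then every policy $\sigma^*$ satisfies
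\[
\frac1K\sum_{k=1}^K\bigl(V_{r_k}(\sigma^*)-V_{r_k}(\sigma_k)\bigr)\leq\delta.
\]
\end{lemma}
\begin{proof}
Replacing $\sigma_k$ by $\sigma^*$ one level at a time, starting at the root, gives
\[
V_{r_k}(\sigma^*)-V_{r_k}(\sigma_k)=\E_{\sigma^*}\sum_{h\text{ visited}}\bigl\langle\sigma^*(\cdot\mid h)-\sigma_k(\cdot\mid h),\,V_{r_k}^{\sigma_k}(h,\cdot)\bigr\rangle.
\]
Fix $h$ and sum the inner product over $k$. For exact exponential weights with gains in $[-G,G]$, the sum is at most $\ln N/\lambda+\lambda KG^2/2\leq K\delta/(2H)$~\cite[Theorem~2.2]{CL}. The approximation adds at most $K\delta/(2H)$. The distribution of the visited nodes does not depend on $k$, and at most $H$ nodes are visited.
\end{proof}

The next lemma says that a plan can be enforced cheaply unless it admits a profitable covert deviation.

\begin{lemma}\label{lem:inner}
Given $\sigma$ and $i$, we can find one of the following in $O(\beta^2v^3)$ learning iterations:
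\begin{enumerate}
\item[(i)] a deviation $d$ of prover $i$ with $J_i(\sigma,d)>\delta$;
\item[(ii)] a fine schedule $b^i$ with $\E_\sigma[b^i]\leq\delta$ and $U_i(\sigma,d)-\E_{\sigma,d}[b^i]\leq U_i(\sigma)+2\delta$ for all $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $\sigma$ fixed, prover $i$ faces a decision process whose nodes are his views. He makes a report and a reply in each round, and one final report. Since his view includes his past actions, the conditional distribution of everything else given the view does not depend on his strategy. So the chance probabilities are fixed. At views that cannot occur under $\sigma$, let every iterate act uniformly.

Apply Lemma~\ref{lem:learn} with $H=2R+1$, $N=2^v$ and $G=3\beta$, and call the iterates $d_k$. The reward $r_k$ is given at the last decision. It is the conditional expectation of $\pi^i-2\beta\cdot\mathbf1[y\in X_{d_k}]$, where $y$ is the reported history.

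If some $d_k$ has covert gain greater than $\delta$, return it. Otherwise $V_{r_k}(d_k)\leq U_i(\sigma)+\delta$ for all $k$, by (\ref{eq:sandwich}). In that case return
\[
b^i(y)=\frac{2\beta}K\sum_{k=1}^K\mathbf1[y\in X_{d_k}].
\]
By (\ref{eq:rare}), $\E_\sigma[b^i]\leq2\beta/L=\delta$. For every $d$, Lemma~\ref{lem:learn} gives
\[
U_i(\sigma,d)-\E_{\sigma,d}[b^i]=\frac1K\sum_kV_{r_k}(d)\leq U_i(\sigma)+2\delta.\qedhere
\]
\end{proof}

We now want to learn the plan itself. Each deviation confronts the contract with different chance probabilities, whereas Lemma~\ref{lem:learn} needs fixed ones. Truncation removes this obstacle. The \emph{obedient process} has as its decision nodes the incomplete histories with $\nu(h)>0$. It starts at $q_1$ with probability $\nu(q_1)$ and moves from $(h,a)$ to $haq$ with probability $\nu(haq)/\nu(h)$.

\begin{lemma}\label{lem:bounded}
For every deviation $d$, the function $\sigma\mapsto J_i(\sigma,d)$ is, up to an additive constant, the value of an $(L+1)\beta$-bounded reward in the obedient process.
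\end{lemma}
\begin{proof}
Set $r(h,a)=0$ if $h$ is exposed, and otherwise set
\[
r(h,a)=\frac1{\nu(h)}\Biggl(\ \sum_{q:\ haq\text{ complete, not exposed}}g_d(haq)\ -\ \beta\sum_{q:\ haq\text{ exposed}}\nu_d(haq)\Biggr).
\]
The sums range over all $q$, including those with $\nu(haq)=0$. In
\[
V_r(\sigma)=\sum_{h,a}\nu(h)\,\sigma[h]\,\sigma(a\mid h)\,r(h,a)
\]
the factors $\nu(h)$ cancel. Each run of $d$ is then counted once, either when it first becomes exposed or when it ends unexposed. Unexposed histories with $\nu(h)=0$ have $\nu_d(h)=0$, so omitting them loses nothing. The only runs missed are those exposed at $q_1$, and their contribution does not depend on $\sigma$. Thus $V_r(\sigma)$ is the expected truncated payment, up to a constant.

For unexposed $h$, the same cancellation gives
\[
V_r^\sigma(h,a)=\frac{\nu_d(h)}{\nu(h)}\cdot\E_{\sigma,d}[\text{truncated payment}\mid h,a],
\]
which is read as $0$ if $\nu_d(h)=0$. Its absolute value is at most $L\beta$. For exposed $h$ the value is $0$. Finally, $U_i(\sigma)$ is the value of a $\beta$-bounded reward, which we subtract from $r$.
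\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A plan to compare with.} Consider the mechanism with no contract and no effort. It is a finite game of perfect recall, so it has a Nash equilibrium in behavior strategies. Fix one, extend it arbitrarily to impossible views, and let $W^*$ be its expected total payment. Let $\sigma^*$ be the plan that runs each prover's equilibrium strategy independently on that prover's own part of the reported history. Under $\sigma^*$, the obedient partner plays his equilibrium strategy, and the deviator could generate her recommendations herself. Hence $U_i(\sigma^*,d)\leq U_i(\sigma^*)$, and by (\ref{eq:sandwich})
\begin{equation}\label{eq:star}
W(\sigma^*)=W^*,\qquad J_i(\sigma^*,d)\leq0\quad\text{for all $i$ and $d$.}
\end{equation}
The algorithm will not need to know $\sigma^*$ or $W^*$.

\emph{Finding the contract.} Fix a target $W^\circ$. Run the rule of Lemma~\ref{lem:learn} in the obedient process, with $H=R$, $N=4^v$ and $G=(L+1)\beta$, for $K=O(\beta^4v^3)$ iterations. Plans act uniformly at histories with $\nu(h)=0$. Iteration $k$ proceeds as follows.
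\begin{itemize}
\item If $W(\sigma_k)<W^\circ-\delta$, put $\ell_k(\sigma)=W^\circ-W(\sigma)$.
\item Otherwise apply Lemma~\ref{lem:inner} to $\sigma_k$ for both provers. If it returns a deviation $d$ of some prover $i$, put $\ell_k(\sigma)=J_i(\sigma,d)$.
\item If it returns two fine schedules, stop and output $(\sigma_k,b^A,b^B)$.
\end{itemize}
In the first two cases, use a $G$-bounded reward whose value is $-\ell_k$ up to a constant. In the first case the total payment is such a reward, and in the second Lemma~\ref{lem:bounded} supplies one. In both cases $\ell_k(\sigma_k)>\delta$. If $W^\circ\leq W^*$, then also $\ell_k(\sigma^*)\leq0$ by (\ref{eq:star}). So $K$ iterations without stopping would contradict Lemma~\ref{lem:learn}.

Run this procedure in parallel for all multiples $W^\circ$ of $\delta$ in $[-2\beta,2\beta]$, and keep the output of the largest target for which it stops. That target is at least $W^*-\delta$. The resulting contract $(\sigma,b^A,b^B)$ satisfies
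\begin{align}
W(\sigma)-\E_\sigma[b^A+b^B]&\geq W^*-4\delta=W^*-1,\label{eq:welfare}\\
U_i(\sigma,d)-\E_{\sigma,d}[b^i]&\leq U_i(\sigma)-\E_\sigma[b^i]+3\delta\qquad\text{for all $i$ and $d$.}\label{eq:ic}
\end{align}

\emph{The mechanism must withstand this contract.} Take the environment in which the task is fixed, all strategies are available, obedience costs nothing, and every other pure strategy costs $1$. It is $1$-bounded. Since $3\delta<1$, inequality (\ref{eq:ic}) makes obedience a Nash equilibrium. The strategy $\tau$ costs $1$, and against the partner's strategy in the equilibrium fixed above it is paid at most the equilibrium payment. So the two guarantees sum to at most $W^*-2$, and obedience is viable by (\ref{eq:welfare}). Consequently the verifier's result under $\sigma$ is correct with probability at least $2/3$. We decide the language by computing the distribution of that result.

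\emph{Depth.} Counting both loops, there are $O(\beta^6v^6)$ successive iterations. Each works on tables with $2^{\poly(n)}$ entries. Round all policy probabilities to multiples of $2^{-p}$. As $\beta\leq2^{\poly(n)}$, some $p=\poly(n)$ gives the accuracy required by Lemma~\ref{lem:learn}.

The quantities $\nu$, $\nu_d$, $g_d$, $U_i$ and $J_i$ are then dyadic rationals with $\poly(n)$ bits. Each $V_r^\sigma(h,a)$ is such a number divided by the chance probability of reaching $h$, which stays fixed during its loop. Hence the running sums and all comparisons can be kept exact with $\poly(n)$ bits.

An iteration thus needs a constant number of stages, each consisting of polynomial-time arithmetic on individual entries, or of sums and maxima over $2^{\poly(n)}$ entries. The exponential weights are approximated after subtracting the largest exponent. Each stage has uniform circuits of width $2^{\poly(n)}$ and depth $\poly(n)$. The same is true of the final sum over the verifier's coins and the replies. The total depth is $\beta^6\poly(n)$.
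\end{proof}

\begin{corollary}\label{cor:char}
Let $1\leq\beta(n)\leq2^{\poly(n)}$. A language has a mechanism that is cartel-proof with error $1/3$, with a polynomial-time verifier and stake ratio $\poly(n,\beta)$, if and only if it has depth $\poly(n,\beta)$. In particular, polynomial stake ratios give exactly $\PSPACE$, and exponential ones give exactly $\EXP$. The same holds with visible payments and contracts of any fixed friction $\theta>0$.
\end{corollary}
\begin{proof}
One direction follows from Lemma~\ref{lem:circuit} and Theorem~\ref{thm:main}, and the other is Theorem~\ref{thm:lower}. For visible payments, include both payments in each prover's last message. A contract that only imposes fines has friction $1$, so the proof of Theorem~\ref{thm:lower} applies unchanged.
\end{proof}

For example, suppose that all $T$-step computations had cartel-proof mechanisms with a polylogarithmic-time verifier and stake ratio $T^{o(1)}$. Then time $2^n$ could be simulated in space $2^{o(n)}$.

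\section{On Other Notions of Collusion}
Theorem~\ref{thm:main} assumes private payments or positive friction. These assumptions cannot both be dropped.

\begin{theorem}\label{thm:pool}
Suppose payments are visible and contracts need have no friction. If a language has a mechanism that is cartel-proof with error $1/3$ and has a polynomial-time verifier, then it is in $\PSPACE$, whatever the stakes.
\end{theorem}
\begin{proof}
Let $\sigma$ be a plan that maximizes $W(\sigma)$, chosen by backward induction with a fixed rule for ties. Its moves can be computed in polynomial space. The contract follows $\sigma$ and equalizes the payments by setting $\kappa^A=-\kappa^B=(\pi^B-\pi^A)/2$. Use the environment from the proof of Theorem~\ref{thm:lower}.

To the verifier, a deviator together with the contract and the obedient partner is just another plan. So no deviation raises the expected total payment, and obedience is a Nash equilibrium. It is viable because $W(\sigma)\geq W^*$. The verifier's more likely result under $\sigma$ is therefore correct, and it can be computed in polynomial space.
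\end{proof}

The same argument applies to a contract that can take control of both channels to the verifier. In that case the two provers really are one.

Secrecy of the result can be relaxed when there is friction. For a one-bit answer and $\epsilon\leq1/2$, let the verifier publish $a^A$, flipped with probability $\epsilon$, along with the visible payments. Add the published bit to the record, and let the mirror show it to its inner copy. Either value has conditional probability at least $\epsilon$, so Lemma~\ref{lem:alarm} holds with $8/\epsilon$ in place of $8$. With $Q\geq100Dc/(\theta\epsilon^2)$, the proof of Theorem~\ref{thm:main}(b) shows that the published bit is wrong with probability at most $2\epsilon$.

Our results do not cover risk-averse provers, or cartels backed by an outside insurer who pays them in some outcomes and collects their fines in others. The exact exponent relating stakes to depth is also open. A stake ratio of $\beta$ suffices for depth $\Omega(\beta)$, while Theorem~\ref{thm:lower} limits it to depth $\beta^6\poly(n)$.

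\end{document}
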